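\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{An asymptotically sharp width bound for symmetric nonnegative factorization on connected patterns of growing average degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many columns a nonnegative factor $X$ needs for $XX^T$ to match given data on the diagonal and on the $m$ edges of a connected graph with $n$ vertices. If the data can be matched at all, Carath\'eodory's theorem gives $m+n$ columns, and $\sqrt{2(m+n)}$ suffice once the sign constraint is dropped. We prove that on every connected pattern some data require $m-O(\sqrt{mn}\log(2+m/n))$ nonnegative columns. Carath\'eodory's bound is therefore asymptotically exact whenever $m/n\to\infty$, whatever the structure of the pattern. Additionally, for each $\eta\in(0,1)$ there is a constant $A$ such that, if $m\ge An$, some data with unit diagonal require $(1-\eta)m$ columns even when an entrywise error $n^{-An^2/m}$ is allowed. This error is inverse polynomial for patterns of constant density, and in general it cannot be relaxed to $\exp(-o(n^2/m))$.
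\end{abstract}

\section{Introduction}

Our subject is the factorization problem
\begin{equation}\label{eq:main}
\min_{Z,X}\ \sum_{\{u,v\}\in\Omega}(Z_{uv}-C_{uv})^2,\quad\text{s.t.}\quad Z=XX^T,\quad X\in\R_+^{n\times r},
\end{equation}
where the pattern $\Omega$ consists of the diagonal and the edges of a simple graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges. Sun \cite{sun} treats \eqref{eq:main} as one member of a family of nonconvex semidefinite programs (SDPs) with a constraint on the factor, and solves it by a linearized ADMM. The efficiency of such methods rests on two savings: $Z$ is only formed on $\Omega$, and the width $r$ is small. We ask how much the first saving can help with the second.

For $x\in\R^V$, let $\pi(x)=(x_ux_v)_{\{u,v\}\in\Omega}$. For a matrix $X$, let $\pi(X)=(XX^T)_\Omega$, which is the sum of $\pi$ over the columns of $X$. Define
\[
\mK_r=\{\pi(X):X\in\R_+^{n\times r}\},\qquad \mK=\bigcup_r\mK_r,\qquad w(G)=\min\{r:\mK_r=\mK\}.
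\]
Each $\mK_r$ is closed, because the diagonal of $XX^T$ bounds $X$. Thus $w(G)$ is the least width at which the restriction on $r$ in \eqref{eq:main} costs nothing, for all data $C$. The set $\mK$ is a convex cone of dimension $m+n$, so $w(G)\le m+n$ by Carath\'eodory's theorem.

For factors of arbitrary sign, the corresponding width is at most $\sqrt{2(m+n)}$ \cite{barvinok,pataki}, and at most one more than the treewidth of $G$ \cite{lv}. One might hope for some saving of this kind with nonnegative factors, at least on well-structured patterns. We show that asymptotically there is none. For every connected $G$,
\begin{equation}\label{eq:result}
m-c\sqrt{mn}\,\log(2+m/n)\ \le\ w(G)\ \le\ m+n,
\end{equation}
where $c$ is an absolute constant (Theorem~\ref{thm:exact}). Hence $w(G)=(1+o(1))m$ along every sequence of connected graphs with $m/n\to\infty$.

Additionally, we prove that $(1-\eta)m$ columns remain necessary for approximate fits with error $n^{-An^2/m}$, provided $m\ge An$ and $A=A(\eta)$ is large (Theorem~\ref{thm:approx}). Section~\ref{sec:examples} shows that connectivity and growing degree are both needed, and that the exponent $n^2/m$ is optimal up to a logarithmic factor. All of these lower bounds concern worst-case data.

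\section{Applications}

\paragraph{Factorization with partial observations}
The experiments on \eqref{eq:main} in \cite{sun} use $r=5$ and patterns containing a constant fraction of all entries. On any connected pattern of constant density, our results show that a method which always attains the width-free optimum needs $r=(1-o(1))m$. Such a factor has $\Theta(n^3)$ entries, more than the matrix it represents. The data responsible for this contain an open set (Corollary~\ref{cor:open}). They cannot be excluded by a genericity assumption like the one behind the width $\lceil\sqrt{2n}\rceil$ in \cite{bvb,sun}.

\paragraph{Dimension reduction for nonnegative features}
Given $n$ nonnegative unit vectors, one may look for nonnegative vectors of lower dimension with the same inner products on $m$ specified pairs. Carath\'eodory's theorem does this by keeping $m+n$ of the original coordinates and rescaling them. If the pairs form a connected graph of growing average degree, then by \eqref{eq:result} no method, linear or not, improves on this by a constant factor in the worst case.

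\section{Related work}

\paragraph{Factors without a sign constraint}
The bound of Barvinok and Pataki \cite{barvinok,pataki} underlies the Burer--Monteiro method \cite{bm}. Its dependence on the pattern is measured by the Gram dimension of Laurent and Varvitsiotis \cite{lv}, of which $w(G)$ is the nonnegative analogue. The width needed to exclude spurious local solutions is a separate question \cite{bvb,ww,osv}. Our bounds concern the existence of a narrow factor, so they apply to every algorithm.

\paragraph{Fully observed matrices}
For the complete graph, $w(K_n)$ is the largest cp-rank of a completely positive matrix of order $n$. Drew, Johnson and Loewy \cite{djl} conjectured that it equals $\lfloor n^2/4\rfloor$ for $n\ge4$. Bomze, Schachinger and Ullrich disproved this \cite{bsu14} and showed that $w(K_n)=n^2/2+O(n^{3/2})$ \cite{bsu15}. Recently, Lavi \cite{lavi} proved that $w(K_n)\ge n(n-3)/2-1$ for $n\ge5$. These are the closest earlier results. For $K_n$ they have smaller error terms than \eqref{eq:result}. Our contribution is that the same leading term holds on all connected patterns of growing average degree, including those without any triangle.

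\paragraph{Partially observed matrices}
Drew and Johnson \cite{dj} studied when a completely positive completion exists. Kubjas and Mets\"alampi \cite{km} study rectangular completions of small nonnegative rank. By \cite{djl}, a completely positive matrix whose support graph is connected, triangle-free and not a tree has cp-rank equal to its number of edges. That result prescribes zeros outside the graph, whereas in \eqref{eq:main} those entries are free. We know of no published asymptotic formula for $w(G)$ on general patterns.

\paragraph{Techniques}
We take from \cite{bsu14,bsu15} the strategy of confining all columns to finitely many rays, forming products of such configurations, and counting dimensions. See \cite{dk} for its use in moment problems. Our basic configuration has two consecutive vanishing coordinates, as do the zeros of Hildebrand's copositive matrices \cite{hildebrand}. The proof of Lemma~\ref{lem:cells} follows the idea of the sampling lemma of Karger, Klein and Tarjan \cite{kkt}. The new ingredients are a sparse quadratic form whose zeros have nearly full rank, and a way of placing copies of it in an arbitrary graph.

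\section{Lower bound for exact factorization}

If a quadratic form only involves monomials indexed by $\Omega$, then its sum over the columns of $X$ is determined by $\pi(X)$. If that sum is zero and the form is nonnegative on every column, it vanishes on every column. We use this observation to restrict the columns to finitely many rays.

\subsection{The parabolic gadget}

A \emph{gadget} is specified by integers $0=b_0<b_1<\dots<b_q=B$ with $q\ge1$ and $b_i-b_{i-1}\ge5$. Put $J_i=[b_{i-1},b_i]$. The variables of the gadget are
\[
h,\quad a,\quad\text{and}\quad c_i,\ y_i,\ z_{il}\qquad(1\le i\le q,\ \ l\in J_i\cap\Z).
\]
For each $i$, we declare $h,a,c_i$ to be \emph{linked} to one another, to $y_i$, and to every $z_{il}$. The variables $z_{il}$ with $b_{i-1}+4\le l\le b_i-1$ are called \emph{main}. For each $i$, exactly six of the variables $y_i,z_{il}$ are not main.

Let $g_i(t)=t^2-\dist(t,J_i)^2$. This function follows a parabola on $J_i$ and continues along its tangent lines outside. Since the intervals tile $[0,B]$, the sum of the $g_i$ is a single polynomial there:
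\begin{equation}\label{eq:tile}
\sum_{i=1}^q g_i(t)=g(t):=t^2+\sum_{i=1}^{q-1}(2b_it-b_i^2),\qquad 0\le t\le B.
\end{equation}
Define the linear forms $\ell_{il}=(B^2+l^2)h-c_i-2la$ and the quadratic form
\begin{equation}\label{eq:Q}
Q=\sum_{i,l}(z_{il}-\ell_{il})^2+\sum_i h(B^2h-c_i)-h^2g(a/h)+\frac{2q+1}{8}h^2,
\end{equation}
where $h^2g(a/h)$ is read as a polynomial in $h,a$. Both $Q$ and the forms $(a+y_i-Bh)^2$ involve only squares and products of linked variables.

For $t$ in $T=\{\frac12,\frac32,\dots,B-\frac12\}$, let $\varphi(t)$ be the point with coordinates
\[
h=1,\quad a=t,\quad y_i=B-t,\quad c_i=B^2+\tfrac12-g_i(t),\quad z_{il}=\max\{\ell_{il},0\}.
\]

\begin{lemma}\label{lem:gadget}
Every gadget has the following properties.
\begin{enumerate}
\item[(i)] $Q(\varphi(t))=0$ for $t\in T$. Each coordinate of $\varphi$ takes values in $\frac14\Z\cap[0,3B^2]$ and is positive for some $t$.
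\item[(ii)] If $x\ge0$ satisfies $a+y_i=Bh$ for all $i$, then $Q(x)\ge0$, and
$\|x-h\varphi(t)\|_\infty\le4B^2\sqrt{Q(x)}$ for some $t\in T$.
\item[(iii)] The constant $1$ and the main coordinates of $\varphi$ are linearly independent functions on $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:gadget}.
\end{proof}

\subsection{Layouts}

\begin{definition}
A \emph{layout} in $G$ consists of the following.
\begin{enumerate}
\item[(i)] A partition of $V$ into \emph{parts} $U_1,U_2,\dots$, with a nonempty connected set $H_\alpha\subseteq U_\alpha$ in each part. For $\alpha>1$, a specified vertex $o_\alpha\in H_\alpha$ is adjacent to a specified vertex $u_\alpha$ of an earlier part.
\item[(ii)] For each part, a possibly empty family of gadgets, and a partition of $U_\alpha\setminus H_\alpha$ into nonempty connected sets, one representing each variable other than $h$ of each gadget. The variable $h$ of all these gadgets is represented by $H_\alpha$.
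\end{enumerate}
Linked variables must be represented by sets joined by an edge, and main variables by single vertices. An edge of $G$ is \emph{good} if its ends represent main variables of two different gadgets in the same part.
\end{definition}

\begin{proposition}\label{prop:layout}
Let $L\ge4$ and $s\ge1$ be integers, and let $K=2^L$. Every connected graph $G$ has a layout with at most $2Kn/s$ gadgets in which the number of good edges is at least
\[
m-\frac{9Lm}{K}-86LKn-11sn.
\]
\end{proposition}
\begin{proof}
This is proved in Appendix~\ref{app:layout}.
\end{proof}

\subsection{Width analysis}

Fix a layout with $N$ gadgets and $D$ good edges. Let $\mathbf T=\prod_\gamma T_\gamma$ be the product of the parameter sets of the gadgets. For $\mathbf t\in\mathbf T$, define $p(\mathbf t)\in\R_+^V$ one part at a time. Put $\sigma_1=1$, and $\sigma_\alpha=p_{u_\alpha}(\mathbf t)$ for $\alpha>1$. For $v\in U_\alpha$, set
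\[
p_v(\mathbf t)=\sigma_\alpha f_v(\mathbf t).
\]
Here $f_v=1$ on $H_\alpha$. Elsewhere $v$ represents a variable of some gadget $\gamma$, and $f_v$ is that coordinate of $\varphi_\gamma(t_\gamma)$.

Each $p_v$ is a product of at most $N$ coordinates of distinct gadgets, and each gadget has $B\le n$. By Lemma~\ref{lem:gadget}(i), every $p_v$ is positive somewhere, and
\begin{equation}\label{eq:size}
p_v(\mathbf t)\in4^{-N}\Z\cap[0,(3n^2)^N],\qquad|\mathbf T|\le n^N.
\end{equation}
Let $F=\conv\{\pi(p(\mathbf t)):\mathbf t\in\mathbf T\}\subseteq\mK$. For $C\in\R^\Omega$, write $C'\in\R^D$ for its restriction to the good edges, and let $F'=\{C':C\in F\}$.

\begin{lemma}\label{lem:dimension}
The polytope $F'$ has dimension $D$. Each of its interior points equals $C'$ for some $C\in F$ with positive diagonal.
\end{lemma}
\begin{proof}
Suppose that $\sum_{uv\text{ good}}\lambda_{uv}p_up_v$ is constant on $\mathbf T$, with $\lambda\ne0$. Let $U_\alpha$ be the last part containing an edge with $\lambda_{uv}\neq0$. Fix the parameters of the earlier parts so that $\sigma_\alpha>0$. Then $\sum\lambda_{uv}f_uf_v$, summed over the good edges of $U_\alpha$, is constant as a function of the parameters of that part.

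Consider all products obtained by choosing, for each gadget of $U_\alpha$, either $1$ or one main coordinate. They are tensor products of linearly independent families, by Lemma~\ref{lem:gadget}(iii), so they are linearly independent. The constant $1$ and the functions $f_uf_v$ above are distinct such products. This contradiction proves the first claim.

An interior point of $F'$ is a convex combination of the points $\pi(p(\mathbf t))'$ with all weights positive. The same weights define the required $C$.
\end{proof}

\begin{lemma}\label{lem:round}
There is an absolute constant $c_0$ with the following property. Let $C\in F$, $r\le n^2$ and $0\le\epsilon\le1$. If $X\in\R_+^{n\times r}$ satisfies $\|\pi(X)-C\|_\infty\le\epsilon$, then there is $\hat X\in\R_+^{n\times r}$, each column of which is a multiple of some $p(\mathbf t)$, with
\[
\|\pi(\hat X)-C\|_\infty\le n^{c_0(N+1)}\epsilon^{1/8}.
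\]
\end{lemma}
\begin{proof}
This is proved in Appendix~\ref{app:round}.
\end{proof}

\begin{theorem}\label{thm:exact}
There is an absolute constant $c$ such that every connected graph $G$ with $n\ge2$ vertices and $m$ edges satisfies
\[
w(G)\ge m-c\sqrt{mn}\,\log(2+m/n).
\]
\end{theorem}
\begin{proof}
We first show that $w(G)\ge D$ for every layout. We may assume $D\ge1$. If $C\in F\cap\mK_{D-1}$, then Lemma~\ref{lem:round} with $\epsilon=0$ places $C'$ in the span of $D-1$ of the points $\pi(p(\mathbf t))'$. These spans are finitely many proper subspaces of $\R^D$. By Lemma~\ref{lem:dimension} they do not cover $F'$, so $F\not\subseteq\mK_{D-1}$.

Now apply Proposition~\ref{prop:layout} with $s=1$ and with $K$ the least power of two that is at least $\max\{16,\sqrt{m/n}\}$. Since $m\ge n/2$, we have $K=\Theta(\sqrt{m/n})$ and $L=O(\log(2+m/n))$. The bound follows.
\end{proof}

\begin{corollary}\label{cor:open}
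Let $G$ be connected and $1\le r<m-c\sqrt{mn}\log(2+m/n)$. There is a nonempty open set of data $C\in\R^\Omega$ for which the optimal value of \eqref{eq:main} is zero at width $m+n$ and positive at width $r$.
\end{corollary}
\begin{proof}
The cone $\mK$ contains the vectors $\pi(e_v)$ and $\pi(e_u+e_v)$, which span $\R^\Omega$. As $\mK$ is convex, its interior is dense in it. Since $\mK_r$ is a closed proper subset of $\mK$, the open set $\operatorname{int}\mK\setminus\mK_r$ is nonempty.
\end{proof}

\section{Lower bound for approximate factorization}

Corollary~\ref{cor:open} does not say how large the optimal value is. A volume estimate in place of the dimension count makes the bound quantitative.

\begin{theorem}\label{thm:approx}
For every $\eta\in(0,1)$ there is a constant $A$ with the following property. If $G$ is connected and $m\ge An$, then there is $C\in\mK$ with unit diagonal such that every nonnegative $X$ with
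\[
\|\pi(X)-C\|_\infty\le n^{-An^2/m}
\]
has more than $(1-\eta)m$ columns.
\end{theorem}
\begin{proof}
Choose $L\ge4$, depending only on $\eta$, with $9L/K\le\eta/6$ for $K=2^L$. Let $s=\lfloor\eta m/(66n)\rfloor$. If $A$ is large, then $s\ge1$ and $86LKn\le\eta m/6$. Proposition~\ref{prop:layout} gives a layout with
\begin{equation}\label{eq:DN}
D\ge(1-\eta/2)m,\qquad N\le\frac{264K}{\eta}\cdot\frac{n^2}{m}.
\end{equation}
Put $r=\lfloor(1-\eta)m\rfloor$, so that $D-r\ge\eta D/2$.

By \eqref{eq:size}, there is an absolute constant $c_1\ge c_0$ such that $\Lambda=n^{c_1(N+1)}$ is at least each of $2$, $16^Nm$, $|\mathbf T|$ and $2\max_{C\in F}\|C\|_2$. The polytope $F'$ contains a $D$-dimensional simplex with vertices in $16^{-N}\Z^D$. Therefore
\[
\operatorname{vol}F'\ge16^{-ND}/D!\ge\Lambda^{-D}.
\]
Let $\delta=\frac12\Lambda^{-8/\eta}$. The points of $F'$ within Euclidean distance $\delta$ of a subspace of dimension at most $r$ lie in a box with $r$ sides of length $\Lambda$ and $D-r$ sides of length $2\delta$. At most $\Lambda^r$ subspaces are spanned by $r$ of the points $\pi(p(\mathbf t))'$, with repetition allowed. Their boxes have total volume at most
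\[
\Lambda^{2r}(2\delta)^{D-r}\le\Lambda^{2D}\Lambda^{-4D}<\operatorname{vol}F'.
\]
By Lemma~\ref{lem:dimension}, there is thus $\bar C\in F$ with positive diagonal such that $\bar C'$ is at distance more than $\delta$ from all these subspaces. Define $C_{uv}=\bar C_{uv}/\sqrt{\bar C_{uu}\bar C_{vv}}$. Scaling the rows of a factor shows that $C\in\mK$.

Suppose that $X\in\R_+^{n\times r}$ fits $C$ with entrywise error at most $\epsilon=\Lambda^{-100/\eta}$. (Narrower factors can be padded with zeros.) Undoing the scaling gives a factor that fits $\bar C$ with error at most $\Lambda\epsilon\le1$. By Lemma~\ref{lem:round}, the distance from $\bar C'$ to one of the subspaces is at most
\[
\sqrt m\,\Lambda(\Lambda\epsilon)^{1/8}\le\Lambda^3\epsilon^{1/8}<\delta,
\]
which is a contradiction. Finally, \eqref{eq:DN} and $n^2/m\ge1$ give $\epsilon\ge n^{-An^2/m}$ once $A$ is large enough.
\end{proof}

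\paragraph{Remark} If $m\ge\kappa n^2$ for a fixed $\kappa>0$, then for large $n$ the theorem applies with the inverse polynomial error $n^{-A/\kappa}$.

\section{Examples}\label{sec:examples}

This section examines the hypotheses of the two theorems.

\paragraph{Disconnected patterns}
Different components can use the same columns, so $w(G)$ is the maximum of $w$ over the components. Connectivity therefore cannot be omitted.

\paragraph{Bounded average degree}
If $G$ is obtained by attaching trees to a graph $G_0$, then $w(G)\le r:=\max\{w(G_0),2\}+1$. To see this, let $S$ be the set of unit vectors in $\R_+^r$ that have a zero coordinate. Factor the data on $G_0$ with a zero last column, so that each row is a multiple of a point of $S$. The set $S$ is connected, and each of its points is orthogonal to another one. Hence every angle in $[0,\pi/2]$ with a given point of $S$ is attained in $S$. The rows for the tree vertices can now be chosen one at a time.

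For fixed $d>0$, take $K_k$ with a pendant path of $\lfloor k^2/(2d)\rfloor$ edges. As $k\to\infty$, we have $m/n\to d+1$ and $w(G)/m\le d/(d+1)+o(1)$. So $w(G)=(1+o(1))m$ can fail at any bounded average degree, and the error term in Theorem~\ref{thm:exact} cannot be $o(n)$.

\paragraph{Cliques sharing a vertex}
The next proposition shows that the error in Theorem~\ref{thm:approx} cannot be replaced by $\exp(-o(n^2/m))$, even if $m/n\to\infty$. For this, let $k$ and $d$ both tend to infinity.

\begin{proposition}
Let $G$ consist of $k$ copies of $K_{d+1}$ that share one vertex, and let $0<\epsilon<1$. Every $C\in\mK$ with unit diagonal can be fitted with entrywise error $\epsilon$ by a nonnegative factor with at most $48(m^2/n^2)(1+\log(1/\epsilon))$ columns.
\end{proposition}
\begin{proof}
Let $o$ be the shared vertex. Put $M=\binom{d+2}{2}$, $J=\lceil2M\log(1/\epsilon)\rceil$, and $\omega_j=M^{-1}(1-1/M)^{j-1}$ for $1\le j\le J$.

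Consider one clique. By Carath\'eodory's theorem its data have a nonnegative factor with columns $x^1,\dots,x^M$. Regard the numbers $(x^i_o)^2$, which sum to $1$, as bin capacities. Place the weights $\omega_1,\dots,\omega_J$ into the bins in order. Before step $j$ the total free capacity is $M\omega_j$, so some bin $i(j)$ has room.

Take $\sqrt{\omega_j}\,x^{i(j)}/x^{i(j)}_o$ as column $j$. Then add the $M$ columns $\sqrt{\theta_i}\,x^i$, where $\theta_i$ is the unused fraction of bin $i$, and $\theta_i=1$ if $x_o^i=0$. This is again an exact factor. In the last $M$ columns, row $o$ has norm $(1-1/M)^{J/2}\le\epsilon$. Setting these entries to zero changes each inner product by at most $\epsilon$.

Row $o$ is now $(\sqrt{\omega_1},\dots,\sqrt{\omega_J},0,\dots,0)$ for every clique, so the $k$ factors can be combined. The width is $J+M\le2M(1+\log(1/\epsilon))$. It remains to note that $M\le3m/k$ and $n^2/m\le8k$.
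\end{proof}

\section{Conclusion}

On every connected pattern of growing average degree, symmetric nonnegative factorization needs asymptotically one column per observed pair in the worst case. At constant density, a fraction $1-\eta$ of these columns is needed already for inverse polynomial accuracy. On such patterns, a guarantee for narrow factors must therefore rest on assumptions about the data, or settle for lower accuracy. We do not know whether the error term in \eqref{eq:result} can be reduced to $O(n)$, as it can for the complete graph \cite{lavi}.

\appendix

\section{Analysis of the gadget}\label{app:gadget}

We prove Lemma~\ref{lem:gadget}, starting from an identity for $Q$. Let $h=1$ and $a=t\in[0,B]$. Choose an integer $k$ and an index $j$ with $t\in[k,k+1]\subseteq J_j$, and write $t=k+\frac12+\delta$. Define
\[
\mu_{jk}=\tfrac14-\tfrac\delta2,\qquad\mu_{j,k+1}=\tfrac14+\tfrac\delta2,\qquad
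\mu_{i,b_i}=\tfrac12\ \ (i<j),\qquad\mu_{i,b_{i-1}}=\tfrac12\ \ (i>j),
\]
and let all other $\mu_{il}$ be zero. These numbers are nonnegative, since $|\delta|\le\frac12$. We claim that
\begin{equation}\label{eq:identity}
Q=\frac{\delta^2}{2}+\sum_{i,l}\Big[(z_{il}-\ell_{il}-\mu_{il})^2+2\mu_{il}z_{il}\Big].
\end{equation}
Indeed, $\ell_{il}=B^2-c_i-t^2+(t-l)^2$. For $i\ne j$ this gives
\[
\sum_l(2\mu_{il}\ell_{il}+\mu_{il}^2)=B^2-c_i-g_i(t)+\tfrac14.
\]
For $i=j$ we have $\sum_l2\mu_{jl}(t-l)^2=\frac14-\delta^2$ and $\sum_l\mu_{jl}^2=\frac18+\frac{\delta^2}2$, so
\[
\sum_l(2\mu_{jl}\ell_{jl}+\mu_{jl}^2)=B^2-c_j-g_j(t)+\tfrac38-\tfrac{\delta^2}2.
\]
Substituting $(z-\ell)^2=(z-\ell-\mu)^2+2\mu z-(2\mu\ell+\mu^2)$ into \eqref{eq:Q} and using \eqref{eq:tile} proves \eqref{eq:identity}.

\paragraph{Proof of (i)}
At $\varphi(t)$ we have $\delta=0$ and
\begin{equation}\label{eq:ell}
\ell_{il}=(t-l)^2-\dist(t,J_i)^2-\tfrac12.
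\end{equation}
This equals $-\mu_{il}$ when $\mu_{il}>0$, and it is at least $\frac32$ otherwise. Hence
\begin{equation}\label{eq:comp}
z_{il}=\ell_{il}+\mu_{il},\qquad\mu_{il}z_{il}=0\qquad\text{at }\varphi(t),
\end{equation}
and $Q(\varphi(t))=0$ by \eqref{eq:identity}. All coordinates lie in $\frac14\Z$. They lie in $[0,3B^2]$ by \eqref{eq:ell} and because $|g_i(t)|\le B^2$. The coordinates $h,a,y_i,c_i$ are always positive. The coordinate $z_{il}$ is positive at any $t\in T\cap J_i$ with $|t-l|\ge\frac32$, and such a $t$ exists because $J_i$ has length at least $5$.

\paragraph{Proof of (ii)}
If $h=0$, then $a=y_i=0$ and $Q=\sum_{i,l}(z_{il}+c_i)^2$, so the claim holds. Otherwise we may scale so that $h=1$. Then $a\in[0,B]$, and all terms of \eqref{eq:identity} are nonnegative. Write $\rho=\sqrt Q$, so that
\[
|\delta|\le2\rho,\qquad|z_{il}-\ell_{il}-\mu_{il}|\le\rho,\qquad2\mu_{il}z_{il}\le\rho^2.
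\]
We compare $x$ with $\varphi(k+\frac12)$, whose values are marked by a star. The coordinates $a$ and $y_i$ differ from their starred values by at most $2\rho$. Also $|\mu_{il}-\mu_{il}^*|\le\rho$.

Suppose that $\rho\le1$. For each $i$, choose $l$ with $\mu_{il}\ge\frac14$. Then $z_{il}\le2\rho$ and $\ell_{il}^*=-\mu_{il}^*$, so $|\ell_{il}-\ell_{il}^*|\le4\rho$. From
\[
\ell_{il}-\ell_{il}^*=-(c_i-c_i^*)-2l\delta
\]
we obtain $|c_i-c_i^*|\le8B\rho$. The same equation then gives $|\ell_{il}-\ell_{il}^*|\le12B\rho$ for every $l$. By \eqref{eq:comp}, $|z_{il}-z_{il}^*|\le14B\rho$. All these bounds are at most $4B^2\rho$, since $B\ge5$.

Suppose that $\rho>1$. The inequality $z_{il}-\ell_{il}-\mu_{il}\le\rho$ gives $z_{il}+c_i\le\rho+2B^2+\frac12$. So all coordinates of both $x$ and $\varphi(k+\frac12)$ lie in $[0,4B^2\rho]$, and the claim follows.

\paragraph{Proof of (iii)}
Suppose that $\lambda_0+\sum\lambda_{il}z_{il}=0$ on $T$, where the sum runs over the main variables. For a main variable, $l$ is not an endpoint of $J_i$. Thus $\mu_{il}=\frac14$ when $|t-l|=\frac12$, and $\mu_{il}=0$ at all other $t\in T$. Fix $j$. By \eqref{eq:ell} and \eqref{eq:comp}, there is a polynomial $P$ of degree at most two with
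\[
P(t)+\frac14\sum_{l:\,|t-l|=1/2}\lambda_{jl}=0,\qquad t\in T\cap J_j.
\]
Main variables have $l\ge b_{j-1}+4$, so the sum is empty at the first three points of $T\cap J_j$. Hence $P=0$. Evaluating at $t=l-\frac12$ for increasing $l$ now gives $\lambda_{jl}=0$ for every $l$. This holds for all $j$, so $\lambda_0=0$ as well. \qed

\section{Construction of layouts}\label{app:layout}

A set $S\subseteq W$ \emph{dominates} $W$ if every vertex of $W\setminus S$ has a neighbor in $S$.

\begin{lemma}\label{lem:cells}
Consider a graph with at most $n$ vertices. Let $R$ contain each vertex independently with a common probability that is at least $p>0$. There is a partition of the vertices into cells, determined by the graph and $R$, with two properties.
\begin{enumerate}
\item[(i)] If a cell $W$ has more than one vertex, then $W\cap R$ is connected and dominates $W$.
\item[(ii)] The expected number of edges between different cells is at most $n/p$.
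\end{enumerate}
\end{lemma}
\begin{proof}
Fix an order of the vertices. Open a cell with the first unassigned vertex. While the cell has an untested vertex, take the first one, $v$, and let $d(v)$ be the number of its unassigned neighbors. Test whether $v\in R$, and if so, add these neighbors to the cell. When all vertices of the cell have been tested, open the next cell.

Every vertex of a cell other than the first is added by an earlier vertex of that cell which lies in $R$. This gives (i). An edge between different cells is counted by $d(v)$ at its end $v$ in the earlier cell. The number $d(v)$ is determined before $v$ is tested, and each vertex is added to a cell only once. Therefore
\[
p\,\mathbb E\sum_vd(v)\le\mathbb E\sum_{v\in R}d(v)\le n,
\]
which gives (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layout}]
We use Lemma~\ref{lem:cells} at three nested depths, to represent $h$, $a$ and the $c_i$ in turn.

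\medskip\noindent\emph{1. Parts.}
Apply the lemma to $G$ with probability $1/K$. Fix an outcome $R$ for which at most $Kn+2m/K$ edges join different cells or have an end in $R$. The cells are the parts $U_\alpha$. Since $G$ is connected, we can order them and choose, for each $\alpha>1$, a vertex $o_\alpha\in U_\alpha$ with a neighbor $u_\alpha$ in an earlier part. Choose $o_1\in U_1$ arbitrarily.

Delete from $G$ the set $R$, all vertices $o_\alpha$, and all edges between parts. Call the result $G_1$. At most $|U_\alpha|$ edges inside $U_\alpha$ meet $o_\alpha$, so the number of edges lost is at most
\begin{equation}\label{eq:loss1}
2m/K+(K+1)n.
\end{equation}
Every vertex of $G_1$ in $U_\alpha$ has a neighbor in $R\cap U_\alpha$.

\medskip\noindent\emph{2. Trials.}
For each \emph{level} $\nu=0,\dots,L$, create $2^\nu$ \emph{trials} of rate $p_\nu=1/(2^\nu K)$. Each trial has three roles, called outer, inner and spare. Independently, each vertex of $G_1$ receives at most one role in at most one trial, each possibility having probability equal to the rate of that trial. The total probability is $3(L+1)/K<1$. Let $G_2$ be the subgraph of $G_1$ induced by the vertices without a role. The expected number of edges lost in passing to $G_2$ is at most
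\begin{equation}\label{eq:loss2}
6(L+1)m/K.
\end{equation}
The \emph{weight} of a set of vertices of $G_2$ is the sum of their degrees in $G_2$.

Fix a trial of rate $p$. Apply the lemma to $G_1$ and the outer vertices of the trial, obtaining \emph{outer cells}. Delete these outer vertices and the edges between outer cells. Apply the lemma to the remaining graph and the inner vertices of the trial, obtaining \emph{inner cells}. This is allowed because, given the outer vertices, the other vertices are inner independently with probability at least $p$. Each inner cell lies in one outer cell, and each outer cell lies in one part.

Call an inner cell \emph{usable} if it has at least $s$ vertices and contains at least six spare vertices of the trial. A vertex of $G_2$ is \emph{available} for the trial if it lies in a usable cell. We bound the number of edges of $G_2$ that are not inside a usable cell.
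\begin{itemize}
\item In expectation, at most $2n/p$ of them join different inner cells.
\item At most $sn/2$ lie in inner cells with fewer than $s$ vertices.
\item In expectation, at most $3n/p$ lie in inner cells with fewer than six spare vertices. To see this, condition on the outer and inner vertices. Consider a cell with $k\ge1$ vertices that are not inner. It contains at most $k^2/2$ edges of $G_2$. Each of the $k$ vertices is spare independently with probability at least $p$. By Markov's inequality for the waiting time until the sixth success, fewer than six are spare with probability at most $6/(pk)$. The cell thus contributes at most $3k/p$.
\end{itemize}
Consequently, the unavailable vertices have expected weight at most $10n/p+sn$.

Say that a vertex of $G_2$ \emph{fails} level $\nu$ if it is unavailable for more than half of the trials of that level. Averaging over these trials shows that the vertices failing level $\nu$ have expected weight at most
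\begin{equation}\label{eq:fail}
20\cdot2^\nu Kn+2sn.
\end{equation}

\medskip\noindent\emph{3. Gadgets.}
Each vertex of $G_2$ that does not fail all levels takes the largest level $\nu$ that it does not fail. It then \emph{picks} a trial of that level for which it is available, uniformly and independently. There are at least $2^{\nu-1}$ such trials.

Consider a trial and one of its outer cells in which some vertex has picked that trial. We form one gadget from this cell. The outer vertices of the cell represent $a$. Let $W_1,\dots,W_q$ be the inner cells within it that contain a vertex which picked the trial, and let $k_i\ge1$ be the number of such vertices in $W_i$. Set $b_i-b_{i-1}=k_i+4$. The inner vertices of $W_i$ represent $c_i$. The $k_i$ vertices that picked the trial represent the $k_i$ main variables $z_{il}$. Six spare vertices of $W_i$ represent $y_i$ and the other five $z_{il}$.

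All these sets are disjoint, within a gadget and across gadgets. Let $H_\alpha$ consist of the vertices of $U_\alpha$ not used in this way. It contains $o_\alpha$ and $R\cap U_\alpha$. Lemma~\ref{lem:cells}(i), at the three depths, shows that all representing sets are connected and that linked variables have adjacent sets. We therefore have a layout. There are fewer than $2K$ trials, and each yields at most $n/s$ gadgets.

\medskip\noindent\emph{4. Good edges.}
An edge of $G_2$ is good unless one of its ends fails all levels or both ends pick the same trial. By \eqref{eq:fail} with $\nu=0$, the first case accounts for at most $20Kn+2sn$ edges in expectation.

For the second case, condition on all roles. If a vertex takes level $\nu$, it picks the same trial as a given neighbor with probability at most $2^{1-\nu}$. If $\nu<L$, that vertex fails level $\nu+1$. The vertices taking level $L$ have weight at most $2m$. So the expected number of edges in the second case is at most
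\[
\sum_{\nu=0}^{L-1}2^{1-\nu}\big(20\cdot2^{\nu+1}Kn+2sn\big)+2^{1-L}\cdot2m\le80LKn+8sn+\frac{4m}{K}.
\]
Adding both cases to \eqref{eq:loss1} and \eqref{eq:loss2}, the expected number of edges of $G$ that are not good is at most
\[
\frac{(6L+12)m}{K}+(80L+21)Kn+(10s+1)n\le\frac{9Lm}{K}+86LKn+11sn.
\]
Some outcome does at least this well.
\end{proof}

\section{Rounding a factor}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
In this proof $\Lambda$ denotes $n^{c(N+1)}$, where the absolute constant $c$ may increase from one occurrence to the next. By \eqref{eq:size}, the diagonal of $XX^T$ is at most $\Lambda$, so all entries of $X$ are at most $\Lambda$. As $r\le n^2$, changing the entries of $X$ by at most $\Lambda\theta$, for $\theta\le1$, changes those of $\pi(X)$ by at most $\Lambda\theta$.

We use the following fact three times. Suppose that a quadratic form has monomials indexed by $\Omega$, has coefficients bounded by $\Lambda$, and vanishes at every $p(\mathbf t)$. Its sum over the columns of $X$ is then a linear function of $\pi(X)$ that vanishes at $C$. So this sum is at most $\Lambda\|\pi(X)-C\|_\infty$.

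\medskip\noindent\emph{1. Representing sets.}
Apply the fact to $(x_u-x_v)^2$, for each edge $uv$ inside a set $H_\alpha$ or a set representing a variable, and for each edge $u_\alpha o_\alpha$. In every column, the entries at the ends of such an edge differ by at most $\Lambda\epsilon^{1/2}$. Replace all rows in each of these connected sets by one of them. This changes the entries by at most $\Lambda\epsilon^{1/2}$, and the fit now has error at most $\Lambda\epsilon^{1/2}$.

Each column now assigns a value to every gadget variable. A product of linked variables equals $x_ux_v$ for an edge $uv$ between their sets. Hence the fact applies to the forms $(a+y_i-Bh)^2$ and $Q$ of every gadget.

\medskip\noindent\emph{2. Linear relations.}
The forms $(a+y_i-Bh)^2$ give $|a+y_i-Bh|\le\Lambda\epsilon^{1/4}$ in every column and every gadget. Replace $a$ by $\min\{a,Bh\}$, and then each $y_i$ by $Bh-a$. The factor stays nonnegative and its entries change by at most $\Lambda\epsilon^{1/4}$. The fit now has error at most $\Lambda\epsilon^{1/4}$.

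\medskip\noindent\emph{3. Gadgets.}
By Lemma~\ref{lem:gadget}(ii), each form $Q$ is now nonnegative on every column. By the fact, it is at most $\Lambda\epsilon^{1/4}$ there. Fix a column $x$, and let $h_\alpha$ be its value on $H_\alpha$. Lemma~\ref{lem:gadget}(ii) provides $\mathbf t\in\mathbf T$ with
\begin{equation}\label{eq:local}
|x_v-h_\alpha f_v(\mathbf t)|\le\Lambda\epsilon^{1/8}\qquad\text{for all $\alpha$ and all }v\in U_\alpha.
\end{equation}

\medskip\noindent\emph{4. Parts.}
By steps 1 and 2, $|h_\alpha-x_{u_\alpha}|\le\Lambda\epsilon^{1/4}$ for $\alpha>1$. Let $\Delta_\alpha=|h_\alpha-h_1\sigma_\alpha|$, so that $\Delta_1=0$. If $u_\alpha\in U_\beta$, then \eqref{eq:local} gives
\[
\Delta_\alpha\le\Lambda\epsilon^{1/8}+f_{u_\alpha}(\mathbf t)\,\Delta_\beta.
\]
This recursion reaches $U_1$ within $n$ steps. At most $N$ of the factors $f_{u_\alpha}(\mathbf t)$ met on the way differ from $1$, and each is at most $3n^2$. The error is therefore amplified by at most $n(3n^2)^N$, and $\Delta_\alpha\le\Lambda\epsilon^{1/8}$ for all $\alpha$. With \eqref{eq:local}, this gives $\|x-h_1p(\mathbf t)\|_\infty\le\Lambda\epsilon^{1/8}$. Replacing each column by its vector $h_1p(\mathbf t)$ yields $\hat X$.
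\end{proof}

\end{document}
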